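# SHARP LIMITS OF MEMBERSHIP RECOVERY IN MIXED REGRESSION WITH STATIONARY GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-component mixed regression with Gaussian design and independent Gaussian errors, the optimal mis-clustering rate is the noise-to-signal ratio $r$, and exact recovery requires $nr\to0$. We determine how far these limits improve when the errors are stationary and Gaussian with a known bounded spectral density $f$. The groups have comparable sizes, and $r$ and $p/n$ are below small constants. The limits persist if and only if $1/f$ is integrable. If $f$ has finitely many power-type zeros with largest exponent $2d$, the minimax rate is $r^{2/(3-2d)}+r(p/n)^{d-1/2}$ for $1/2<d<3/2$ and $r/n+r(p/n)^{d-1/2}$ for $d>3/2$, up to an exponentially small remainder. In the second range, with $p$ fixed, the expected number of errors stays bounded at a fixed noise level. We also find the exact-recovery threshold for every $d$. For integer $d\ge1$, a polynomial-time procedure that knows the noise and signal levels attains this threshold, and attains the rate up to an additive $O(e^{-p})$.

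## 1 INTRODUCTION

Anonymous (2026) established the limits of membership recovery in mixed regression with independent Gaussian errors. When $p$ is at most a small multiple of $n$, a fraction of order $r$ of the labels is lost, and all labels can be recovered precisely when $nr\to0$. Two features stand out. The scales come from the distribution of a single regression margin near zero, and they are the same whether or not the regression vectors are known. Simulations in that paper show similar transitions under autoregressive errors. This raises the question of which error processes share these limits, and what replaces them for the others.

We consider the model

$$y_i=\mathbf x_i^\top\beta^*_{z_i^*}+\sigma\xi_i,\qquad \mathbf x_i\overset{\rm iid}{\sim}N_p(0,\Sigma),\qquad i=1,\dots,n.$$

The labels $z_i^*\in\{+1,-1\}$ are fixed, and each group has at least $c_0n$ members, where $c_0\in(0,1/2)$. The errors are independent of the design and form a centered stationary Gaussian sequence with

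$$\mathbb E\xi_j\xi_k=\int e^{\mathrm i(j-k)\lambda}f(\lambda),\qquad \int f=1.$$

Integrals over frequency are taken with respect to $d\lambda/(2\pi)$ on $[-\pi,\pi]$. Throughout, $f$ is fixed, known and bounded. Put $\|b\|_\Sigma^2=b^\top\Sigma b$ and

$$\Lambda=\|\beta_+^*-\beta_-^*\|_\Sigma,\qquad r=\sigma/\Lambda>0.$$

The law of a single observation does not depend on $f$. Nevertheless, correctly labeled neighbors reveal their errors, and these help to predict $\xi_i$. The prediction can be arbitrarily accurate when $1/f$ is not integrable. This occurs, for example, when the response is the increment of a level measured with independent errors, so that $f(\lambda)=1-\cos\lambda$.

Three things limit the gain: the neighbors' labels are uncertain, the regression vectors are unknown, and the sample has endpoints. We prove a lower bound for each and show that together they give the minimax rate, apart from one critical case. For increments, the rate is $r^2+r\sqrt{p/n}$ and the exact-recovery condition is $r\sqrt{np}\to0$. Both features of the independent case therefore disappear.

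### 1.1 Main results

Let $\bar h(\hat z,z^*)$ be the fraction of wrong labels, minimized over a global sign. Define

$$R_H^*=\inf_{\hat z}\sup\mathbb E\,\bar h(\hat z,z^*),\qquad R_{\rm ex}^*=\inf_{\hat z}\sup\mathbb P(\hat z\ne\pm z^*).$$

The suprema range over admissible labels, all $\Sigma\succ0$, and all coefficient pairs with separation $\Lambda$. Unless stated otherwise, constants depend only on $c_0$ and $f$, and $n$ is sufficiently large.

**Theorem 1.1 (Persistence of the independent-error limits).**

(i) *If $\int1/f<\infty$, there are $c,C,\kappa,r_0>0$ such that, for $p\le\kappa n$ and $r\le r_0$,*
$$cr\le R_H^*\le Cr+Ce^{-cn},\qquad c\min(1,nr)\le R_{\rm ex}^*\le Cnr+Ce^{-cn}.$$

(ii) *If $\int1/f=\infty$, then for every $\varepsilon>0$ there are $c,\kappa,r_0,n_0>0$ such that, for $n\ge n_0$, $p\le\kappa n$ and $r\le r_0$,*
$$R_H^*\le\varepsilon r+e^{-cn},\qquad R_{\rm ex}^*\le\varepsilon nr+e^{-cn}.$$

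To quantify the improvement, say that $f$ has *order $d$* if

$$f(\lambda)\asymp\prod_{j=1}^J|e^{\mathrm i\lambda}-e^{\mathrm i\lambda_j}|^{2d_j},\qquad d=\max_jd_j,$$

for distinct frequencies $\lambda_j$ and exponents $d_j\ge0$. Every stationary ARMA process has an integer order, namely the largest multiplicity of a moving-average root on the unit circle. Theorem 1.1(i) covers $d<1/2$. For the other orders, set

$$\rho_d(n,p,r)=\begin{cases}
r\big/\sqrt{\log\big(e/\max(r,p/n)\big)},&d=1/2,\\
r^{2/(3-2d)}+r(p/n)^{d-1/2},&1/2<d<3/2,\\
r(p+\log n)/n,&d=3/2,\\
r/n+r(p/n)^{d-1/2},&d>3/2.
\end{cases}$$

**Theorem 1.2 (Information-theoretic limits).** *Let $f$ have order $d\ge1/2$, and write $\rho=\rho_d(n,p,r)$. There are $c,C,\kappa,r_0>0$ such that, for $p\le\kappa n$ and $r\le r_0$,*
$$c\rho\le R_H^*\le C\rho+Ce^{-cn},\qquad c\min(1,n\rho)\le R_{\rm ex}^*\le Cn\rho+Ce^{-cn}.$$
*For $d=3/2$, the upper bound on $R_H^*$ is asserted only when $n\rho\le c$. For every $d\ge1/2$, along sequences with $p\le\kappa n$ and $r\le r_0$,*
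$$R_{\rm ex}^*\to0\quad\Longleftrightarrow\quad n\rho\to0.$$

In particular, if $d>3/2$ and $r\le r_0$ is fixed, the minimax expected number of errors is bounded exactly when $p=O(n^{(2d-3)/(2d-1)})$. With independent errors, this number is of order $n$.

**Theorem 1.3 (Efficient recovery).** *Let $f$ have integer order $d\ge1$. There are $C,\kappa,r_0>0$ such that, for $v\ge1$, $p+v\le\kappa n$ and $r\le r_0$, Algorithm 3.1 satisfies, uniformly over the parameter space,*
$$\mathbb E\,\bar h(\hat z,z^*)\le C\rho_d(n,p+v,r)+Ce^{-v},$$
$$\mathbb P(\hat z\ne\pm z^*)\le Cn\rho_d(n,p+v,r)+Ce^{-v}.$$
*The algorithm is randomized and uses $f,c_0,\sigma,r$ and $v$. Its number of arithmetic operations is polynomial in $n$ and $\log(1/r)$, with degree depending on $d$.*

The choice $v=p$ gives the minimax rate up to $Ce^{-p}$. A slowly diverging $v$ gives exact recovery whenever $n\rho_d(n,p,r)\to0$.

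### 1.2 Related literature

**Mixed regression and label recovery.** The closest work is Anonymous (2026), which treats $f\equiv1$. We borrow its reduction to a block of free labels, its summation over Hamming shells, and its algorithm as an initializer. Theorem 1.1(i) is a modest extension of that paper; our contribution lies in the nonintegrable case. Alternating minimization for mixed regression was analyzed by Yi et al. (2014). For location mixtures, Ndaoud (2022) determines how dimension affects exact recovery, and Kaddouri & Ndaoud (2026) study the gain from dependent labels. Here the labels are arbitrary and the dependence is in the errors.

**Interpolation and differenced noise.** Kolmogorov (1941) showed that the error variance in interpolating one term of a stationary sequence is $(\int1/f)^{-1}$. For a single linear model with differenced quantization errors, Güntürk et al. (2013) obtained coefficient errors with powers of $p/n$ approaching $d-1/2$. Our lower bound for unknown coefficients adapts the spectral splitting argument of Halko et al. (2011).

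**Sequence detection and pinning.** Averaging a pairwise error over Gaussian amplitudes to obtain a determinant is standard for fading channels (Tarokh et al., 1998). Our label step is a discretized form of Viterbi sequence detection (Forney, 1972). The sum of determinants below has the form of a Gaussian pinning partition function (Bolthausen & Velenik, 2001). Its behavior at $d=2$ parallels the positive critical pinning strength found by Caravenna & Deuschel (2008). We use no result from these four papers.

Section 2 presents the information-theoretic bounds, Section 3 the algorithm, and Section 4 its local analysis. The proofs are in the appendices.

## 2 INFORMATION-THEORETIC LIMITS

Let $\Gamma$ be the covariance of $(\xi_1,\dots,\xi_n)$. For $t\ge0$, define

$$Q_t=(\Gamma+tI_n)^{-1},\qquad\|w\|_t^2=w^\top Q_tw,\qquad\mathcal I(t)=\int\frac1{f+t}.$$

For $t>0$, the quantity $N(t)=nt\,\mathcal I(t)$ is an effective count of the directions in which the noise variance is below $t$.

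For a coefficient pair $\gamma=(\gamma_+,\gamma_-)$, let $D_z\gamma=(\mathbf x_i^\top\gamma_{z_i})_{i\le n}$, and put

$$L_t(z,\gamma)=\|y-D_z\gamma\|_t^2,\qquad{\rm RSS}_t(z)=\min_\gamma L_t(z,\gamma).$$

The profile estimator $\hat z^{\rm prof}$ minimizes ${\rm RSS}_0$ over all label vectors.

When $f$ has order $d\ge1/2$, define, for $0<x\le1$ and real $1\le k\le n$,

$$\omega(x)=\begin{cases}x^{d-1/2},&d>1/2,\\(\log(e/x))^{-1/2},&d=1/2,\end{cases}\qquad t_k=(k/n)^{2d},$$

$$\Omega(m,k)=\sum_{\ell=1}^{\lceil n/m\rceil}\omega(1/\ell)+\frac nm\,\omega(k/n).$$

**Proposition 2.1 (Profile upper bound).** *Let $p\le\kappa n$ for a small constant $\kappa$, and let $M=n\bar h(\hat z^{\rm prof},z^*)$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-cn}$ such that, for $1\le m\le n/2$,*
$$\mathbb P(M=m,\mathcal E)\le(Cnr/m)^m.$$
*If $f$ has order $d\ge1/2$, this probability is also at most $(Cr\,\Omega(m,p))^m$.*

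*Remark 2.2.* A set of $m$ wrong labels leaves gaps of average length about $n/m$, over which the noise can be interpolated. This gives the first term of $\Omega$. Estimating the coefficients limits the useful interpolation length to about $n/p$, which gives the second. See Appendix B.

For the lower bounds, put $\zeta=\frac12\min(1/3,1-2c_0)$. Both hold for every bounded $f$ and every $r>0$.

**Proposition 2.3 (Single-label lower bound).** *Let $t=0$, or let $t>0$ satisfy $N(t)\le(p-2)/4$. Set*
$$\Pi=\sum_{i\le\zeta n}\min\big(1,r(Q_t)_{ii}^{-1/2}\big).$$
*Then $R_H^*\ge c\Pi/n$ and $R_{\rm ex}^*\ge c\min(1,\Pi)$.*

**Proposition 2.4 (Collective lower bound).** *For every $0<a\le1$,*
$$R_H^*\ge\frac{\zeta a}{12}-\frac12\int_0^{a^3/r^2}\mathcal I(s)\,ds.$$

*Remark 2.5.* Proposition 2.3 reveals all labels but one. It shows that unknown coefficients act like additional white noise, and it also captures the endpoint term. The term $r^{2/(3-2d)}$ comes from Proposition 2.4: observations with small margins carry more label entropy than the data can resolve jointly. See Appendix C.

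## 3 RECOVERY ALGORITHM

Let $d\ge1$ be an integer. Since $f$ is even, it is bounded above by an even trigonometric polynomial $f_0$ of order $d$ and degree $q\le2d$. To obtain $f_0$, keep one zero of highest order and its conjugate, and multiply by a constant. Adding independent Gaussian noise with spectral density $\sigma^2(f_0-f)$ changes $\sigma$ and $r$ by a constant factor. After this step and normalization, we may assume that $\Gamma$ has bandwidth $q$.

**Algorithm 3.1 (Generalized least squares with decreasing regularization).** Set $k_*=C_*\big(p+v+nr^2\mathbf 1\{d=1\}\big)$, where $C_*$ is a large constant.

(i) **Initialization.** Add independent $N(0,\sigma^2(\|f\|_\infty I_n-\Gamma))$ noise to a copy of $y$. On this copy, run Algorithm 3.1 of Anonymous (2026) with $\lceil\log_2(1/r)\rceil$ refinements. Keep its last coefficient pair $\gamma$.

(ii) **Refinement.** For $k=n,n/2,n/4,\dots$, as long as $k\ge k_*$, put $t=t_k$ and alternate two steps:

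- *Label step.* Find $z$ with $L_t(z,\gamma)\le\min_{z'}L_t(z',\gamma)+\sigma^2$.
- *Refit.* Replace $\gamma$ by a minimizer of $L_t(z,\cdot)$.

After a refit, end the stage with the current pair if the next label step would lower $L_t$ by at most $\sigma^2$.

Return the labels from the last stage. If a stage exceeds $n^2$ rounds, or a label step returns nothing, return arbitrary labels.

**Lemma 3.2 (Label step).** *If $n^{-2d}\le t\le1$ and $\min_zL_t(z,\gamma)\le n^2\sigma^2$, the label step can be carried out by a dynamic program of size polynomial in $n$.*

## 4 LOCAL CONTRACTION ACROSS SCALES

Call $(z,\gamma)$ *stable* at level $t$ if $\gamma$ minimizes $L_t(z,\cdot)$ and
$$L_t(z,\gamma)\le\min_{z'}L_t(z',\gamma)+2\sigma^2.$$
Every stage ends at such a pair if its label steps succeed. For coefficient pairs, write $\|\gamma\|_\Sigma^2=\|\gamma_+\|_\Sigma^2+\|\gamma_-\|_\Sigma^2$.

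**Theorem 4.1 (Accuracy of stable pairs).** *Let $f$ have integer order $d\ge1$. There is a constant $K_0$ such that, for every $K\ge1$, there are $C_*,r_0,C,c>0$ with the following property. Suppose*
$$r\le r_0,\qquad C_*\big(p+nr^2\mathbf 1\{d=1\}\big)\le k\le n,\qquad t=t_k.$$
*There are an event $\mathcal A_k$ and a random variable $M_k\ge0$ with*
$$\mathbb P(\mathcal A_k^c)\le Ce^{-ck},\qquad\mathbb EM_k\le Cn\rho_d(n,k,r).$$
*On $\mathcal A_k$, whenever $\|\gamma^0-\beta^*\|_\Sigma\le K\sigma\sqrt t$, every stable pair with $L_t(z,\gamma)\le L_t(z^*,\gamma^0)+\sigma^2$ satisfies, up to label switching,*
$$\|\gamma-\beta^*\|_\Sigma\le K_0\sigma\sqrt t,\qquad n\bar h(z,z^*)\le M_k.$$

*Remark 4.2.* Since $K_0$ does not depend on $K$, each stage supplies a valid start for the next. The statement is uniform in $\gamma^0$, so all stages can use the same sample. See Appendix D.

## 5 DISCUSSION

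The order-$r$ limit depends on the interpolation error of the noise as well as on the margin distribution. When that error vanishes, the dimension enters the rate and the exponent of $r$ can be arbitrarily large. For $d>3/2$, some restriction on $r$ is necessary for a bounded error count: Proposition 2.4 with $a=1$ forces order $n$ errors once $r$ is a large constant.

We have not determined the mis-clustering rate at $d=3/2$ when $r(p+\log n)$ exceeds a small constant. Efficient recovery for noninteger $d\ge1/2$ and adaptation to unknown $f$ also remain open.

## REFERENCES

Anonymous. Sharp limits and efficient recovery of latent memberships in random-design regression. Submission to ICLR 2027, 2026.

E. Bolthausen and Y. Velenik. Critical behavior of the massless free field at the depinning transition. *Communications in Mathematical Physics*, 223:161–203, 2001.

F. Caravenna and J.-D. Deuschel. Pinning and wetting transition for (1+1)-dimensional fields with Laplacian interaction. *The Annals of Probability*, 36:2388–2433, 2008.

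G. D. Forney. Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. *IEEE Transactions on Information Theory*, 18:363–378, 1972.

C. S. Güntürk, M. Lammers, A. M. Powell, R. Saab, and Ö. Yılmaz. Sobolev duals for random frames and ΣΔ quantization of compressed sensing measurements. *Foundations of Computational Mathematics*, 13:1–36, 2013.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.

I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models, 2026. arXiv:2610.09123.

A. N. Kolmogorov. Stationary sequences in Hilbert space. *Bulletin of Moscow State University, Mathematics*, 2(6), 1941.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50:2096–2126, 2022.

V. Tarokh, N. Seshadri, and A. R. Calderbank. Space-time codes for high data rate wireless communication. *IEEE Transactions on Information Theory*, 44:744–765, 1998.

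X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. In *International Conference on Machine Learning*, pp. 613–621, 2014.

## A NOTATION AND AUXILIARY RESULTS

### A.1 Notation

Rescale so that $\Lambda=1$ and $\sigma=r$. After whitening and rotation, the design $U$ has independent standard Gaussian entries and $\beta_+^*-\beta_-^*=e_1$. Let $G$ be its first column and $V$ the remaining columns. A set subscript selects rows.

For $S\subset[n]$, write $m=|S|$ and let $\mathbb R^S$ be the vectors supported on $S$. Let $z^S$ be $z^*$ flipped on $S$. Up to sign, every label vector has this form with $m\le n/2$. Put

$$D=D_{z^*},\qquad D_S=D_{z^S},\qquad h_S=(z_i^*G_i\mathbf 1\{i\in S\})_{i\le n}.$$

The symbols $D_S$ and $h_S$ always have these meanings. Then

$$y=D\beta^*+r\xi=D_S\beta^*+h_S+r\xi.$$

The distance $\Delta_{S,t}=\min_b\|h_S-D_Sb\|_t$ is nonincreasing in $t$.

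All projectors are orthogonal for $\|\cdot\|_t$, and $P_S$ projects onto $\mathbb R^S$. The covariance of $Q_t^{1/2}\xi$ is at most $I_n$. Hence any $\|\cdot\|_t$-contraction $A$ that is determined by $U$ and has rank at most $j$ satisfies

$$\mathbb E\big[e^{\|A\xi\|_t^2/4}\mid U\big]\le2^{j/2}.\tag{1}$$

### A.2 Interpolation bounds

Write $\hat w(\lambda)=\sum_jw_je^{\mathrm ij\lambda}$. For $\ell\ge1$, define the nonincreasing function $\tau_t$ by

$$\tau_t(\ell)^2=\min\Big\{\int|\hat w|^2(f+t):\ w_0=1,\ w_j=0\text{ for }|j|\ge\ell\Big\}.$$

Allowing complex $w$ does not change the minimum, since taking real parts cannot increase the integral.

**Fact A.1.** *For $t\ge0$,*
$$\tau_t(\min(i,n+1-i))^{-2}\le(Q_t)_{ii}\le\mathcal I(t).$$
*For $t>0$, we have $\tau_t(\ell)^{-2}\uparrow\mathcal I(t)$ as $\ell\to\infty$.*

*Proof.* We have $1/(Q_t)_{ii}=\min\{w^\top(\Gamma+tI_n)w:w_i=1\}$. Restricting the support gives the first inequality. Cauchy–Schwarz gives $|w_i|^2\le\mathcal I(t)\int|\hat w|^2(f+t)$, which proves the second. For the limit, use the Fourier partial sums of $1/(\mathcal I(t)(f+t))$. □

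**Lemma A.2.** *Let $f$ have order $d\ge1/2$. For $0<x\le1$ and $t=x^{2d}$,*
$$\tau_t(\ell)\lesssim\omega(\max(x,1/\ell)),\qquad\mathcal I(t)\asymp\omega(x)^{-2},\qquad(Q_0)_{ii}\lesssim\omega(1/i)^{-2}.$$
*In particular, $N(t_k)\gtrsim k$, and $N(t_k)\asymp k$ when $d>1/2$.*

*Proof.* For the first bound, modulate the filter to move a zero of highest order to the origin, and replace $\ell$ by $\min(\ell,1/x)$. It suffices to find an admissible filter with
$$\int|\hat w|^2(|\lambda|+1/\ell)^{2d}\lesssim\omega(1/\ell)^2.$$
Let $\phi$ be smooth and supported in $(-1,1)$, with $\phi(0)=1$. By Poisson summation, $w_j=\phi(j/\ell)$ satisfies $|\hat w|\le C_a\ell(1+\ell|\lambda|)^{-a}$ for every $a$. This proves the bound for $d>1/2$.

For $d=1/2$, average these filters over the dyadic lengths $1,2,4,\dots$ not exceeding $\ell$. The average satisfies $|\hat w|\lesssim[(|\lambda|+1/\ell)\log(e\ell)]^{-1}$, which suffices.

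The lower bound on $\mathcal I(t)$ follows from the first bound and Fact A.1. For the upper bound, let $\delta(\lambda)$ be the circular distance to the nearest $\lambda_j$. Then $f\gtrsim\delta^{2d}$ and
$$\int(\delta+x)^{-2d}\lesssim\omega(x)^{-2}.\tag{2}$$

For the last claim, put $\psi(u)=\prod_j(1-e^{-\mathrm i\lambda_j}u)^{d_j}$ and expand $1/\psi(u)=\sum_l\pi_lu^l$ in the unit disk. For $W(u)=\sum_{j=1}^nw_ju^{j-1}$, the squared Taylor coefficients of $W\psi$ sum to at most $Cw^\top\Gamma w$. Extracting a coefficient from $W=(W\psi)/\psi$ gives
$$w_i^2\le Cw^\top\Gamma w\sum_{l<i}|\pi_l|^2.$$
Therefore
$$(Q_0)_{ii}\lesssim\sum_l|\pi_l|^2e^{-2l/i}=\int|\psi(e^{-1/i+\mathrm i\lambda})|^{-2}\lesssim\int(\delta+1/i)^{-2d}.$$
Apply (2). □

**Lemma A.3 (Sum over flipped sets).** *For $t\ge0$, $u>0$ and $1\le m\le n$,*
$$\sum_{|S|=m}\int_{\mathbb R^S}e^{-\|h\|_t^2/u^2}dh\le\Big(16u\sum_{\ell=1}^{\lceil n/m\rceil}\tau_t(\ell)\Big)^m.$$
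*If $f$ has order $d\ge1/2$ and $t=t_k$, the right side is at most $(Cu\,\Omega(m,k))^m$.*

*Proof.* The integral equals $(\sqrt\pi u)^m\det((Q_t)_{SS})^{-1/2}$. For $Z\sim N(0,\Gamma+tI_n)$, the inverse of $(Q_t)_{SS}$ is the covariance of $Z_S$ given $Z_{S^c}$.

Write $S=\{i_1<\dots<i_m\}$, $i_0=0$ and $g_j=i_j-i_{j-1}$. Factor the determinant of this covariance by conditioning $Z_{i_j}$ on $Z_{S^c}$ and $Z_{i_{j+1}},\dots,Z_{i_m}$. These include every other coordinate in $(i_{j-1},n]$. Since $\sum_jg_j\le n$,
$$\det((Q_t)_{SS})^{-1/2}\le e^m\prod_{j=1}^me^{-g_jm/n}\big(\tau_t(g_j)+\tau_t(n+1-i_j)\big).$$
Sum successively over $i_m,\dots,i_1$. By the rearrangement inequality and monotonicity of $\tau_t$, each sum is at most
$$2\sum_{g\ge1}e^{-gm/n}\tau_t(g)\le\frac2{1-e^{-1}}\sum_{\ell=1}^{\lceil n/m\rceil}\tau_t(\ell).$$
This proves the first claim, and Lemma A.2 gives the second. □

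**Fact A.4 (Shell summation).** *Let $M\le n/2$ be a nonnegative integer random variable with $\mathbb P(M=m)\le b_m^m$ for $1\le m\le n/2$.*

(i) *If $b_m\le\mu$ for all $m$, and $b_m\le1/2$ for $m\ge\mu$, then $\mathbb EM\le5\mu$.*

(ii) *If $b_m=Ar\,\Omega(m,k)$ and $r\le r_0(A)$, then $\mathbb EM\le C_An\rho$, where $\rho=\rho_d(n,k,r)$. For $d=3/2$, assume also that $n\rho\le c_A$.*

*Proof.* For (i), use $\sum_m m\mu^m\le4\mu$ if $\mu\le1/2$. Otherwise use $\mathbb EM\le\mu+\sum_m m2^{-m}\le5\mu$.

For (ii), the sum in $\Omega(m,k)$ has order $(n/m)\omega(m/n)$, $\log(en/m)$ or $1$, according as $d<3/2$, $d=3/2$ or $d>3/2$. Thus $b_m\le b_1\lesssim n\rho$, which settles $d=3/2$. For $m\ge n\rho$, we also have
$$b_m\lesssim\frac{n\rho}m+\begin{cases}(n\rho/m)^{1/2},&d=1/2,\\(n\rho/m)^{3/2-d},&1/2<d<3/2,\\r,&d>3/2.\end{cases}$$
The first case uses that $\omega(x)^2/x$ decreases and that $r\omega(\rho)\le r\omega(r)\le\rho$. The second uses $r\le\rho^{3/2-d}$. Apply (i) with $\mu$ a large multiple of $n\rho$. □

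### A.3 Gaussian-design bounds

Let $\mathcal E$ be the event that $\|U\|_{\rm op}\le C\sqrt n$ and
$$\|U_Eb\|\ge c\sqrt n\|b\|\qquad\text{for all }b\text{ and all }|E|\ge c_0n/2.$$
For $p\le\kappa n$, it has probability at least $1-Ce^{-cn}$ (Anonymous, 2026, Lemmas A.2–A.3).

**Fact A.5.** *On $\mathcal E$, we have $\Delta_{S,t}\ge c\|h_S\|$ for all $|S|\le n/2$ and $t\le1$. Consequently,*
$$\sum_{|S|=m}\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\Delta_{S,t}^2/u^2}\big]\le\binom nm(Cu)^m\le(C'un/m)^m.\tag{3}$$

*Proof.* Fix $\gamma$ and put $R=\|D\beta^*-D_S\gamma\|$. Let $\pi(a)$ be the majority label of $z^S$ in true group $a$, with ties resolved in favor of $a$. Then $\|\beta_a^*-\gamma_{\pi(a)}\|\le CR/\sqrt n$.

Since $|S|\le n/2$, the map $\pi$ is not the swap. If it is constant, then $1\le CR/\sqrt n$, so $\|h_S\|\le C\sqrt n\le C'R$. If it is the identity, then $\|h_S\|\le R+\|D_S(\gamma-\beta^*)\|\le CR$. Finally, $Q_t\succeq(\|f\|_\infty+1)^{-1}I_n$. Integrating over $h_S$ gives (3). □

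Call $t>0$ *$a$-regular* if $(Q_t)_{ii}\ge a\mathcal I(t)$ for all but at most $c_0n/2$ indices. By Fact A.1, every fixed $t>0$ is $1/2$-regular for large $n$. For order $d\ge1/2$, Lemma A.2 shows that all $t_k$ with $4/c_0\le k\le n$ are $a$-regular for one constant $a>0$.

**Lemma A.6 (Separation from the fitted directions).** *For each $a\in(0,1]$ there are $\alpha,\epsilon>0$, depending only on $a$ and $c_0$, with the following property. Let $t$ be $a$-regular and $p+|S|\le\epsilon N(t)$. Put $\nu^2=n\mathcal I(t)$. There is a design event $\mathcal G_{S,t}$ on which, for $D'\in\{D,D_S\}$ and all $b$,*
$$\alpha\nu\|b\|\le\|D'b\|_t\le3\nu\|b\|,\qquad\|P_SD'b\|_t\le\alpha\nu\|b\|/4.\tag{4}$$
*On this event, $\Delta_{S,t}\ge\|h_S\|_t/2$. Moreover, $\mathbb P(\mathcal G_{\emptyset,t}^c)\le2e^{-\epsilon N(t)}$, and for $S\ne\emptyset$ and measurable $\varphi\ge0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G_{S,t}^c}\varphi(h_S)\big]\le3e^{-\epsilon N(t)/2}\int_{\mathbb R^S}\varphi(h)\,dh.\tag{5}$$

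*Proof.* Write $N=N(t)$, so that $1/\epsilon\le N\le n$. Take $\alpha=\sqrt{ac_0}/4$ and $\theta=\alpha/50$. We choose $\epsilon$ small, with $\epsilon\le c_0/4$ and $5\sqrt\epsilon\le\theta$.

Let $D^\circ$ be $D$ with its rows in $S$ set to zero. Each group has at least $c_0n/4$ indices outside $S$ with $(Q_t)_{ii}\ge a\mathcal I(t)$. Hence, for unit $b$,
$$\mathbb E\|D^\circ b\|_t^2=\sum_{i\notin S}(Q_t)_{ii}\|b_{z_i^*}\|^2\in[4\alpha^2\nu^2,\nu^2],\qquad\mathbb E\|P_SD^\circ b\|_t^2\le m/t\le\epsilon\nu^2.$$
Both norms are functions of a standard Gaussian vector with Lipschitz constant at most $t^{-1/2}=\nu/\sqrt N$. By Gaussian concentration, each is within $\theta\nu$ of its root mean square, except with probability $2e^{-\theta^2N/8}$.

Take a $\theta$-net of the unit sphere with at most $(3/\theta)^{2p}$ points. For small $\epsilon$, a union bound and the usual net approximation show that, except with probability $e^{-\epsilon N}$, all unit $b$ satisfy
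$$(2\alpha-3\theta)\nu\le\|D^\circ b\|_t\le2\nu,\qquad\|P_SD^\circ b\|_t\le3\theta\nu.$$
Also, $\|V_S\|_{\rm op}\le\sqrt m+\sqrt p+\sqrt{2\epsilon N}\le4\sqrt{\epsilon N}$, except with probability $e^{-\epsilon N}$. These two events are independent of $G_S$.

Define $\mathcal G_{S,t}$ as their intersection with $\{\|G_S\|^2\le\epsilon N\}$. On it,
$$\|(D'-D^\circ)b\|_t\le t^{-1/2}\|U_S\|_{\rm op}\le5\sqrt\epsilon\,\nu\le\theta\nu$$
for unit $b$, which gives (4). For $w=D_Sb$, it follows that
$$\|h_S-w\|_t^2\ge\|h_S\|_t^2-\tfrac12\|h_S\|_t\|w\|_t+\|w\|_t^2\ge\tfrac14\|h_S\|_t^2.$$
For (5), use the stated independence and the bound $e^{-\|h\|^2/2}$ on the density of $h_S$. □

## B PROFILE UPPER BOUND

**Proof idea.** We bound each pairwise comparison in terms of $\Delta_{S,t}$. For each $S$, we then increase $t$ until Lemma A.6 applies. Averaging over this random level avoids the logarithmic loss that would come from requiring one design event for all $S$.

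### B.1 Pairwise comparison and counting

**Lemma B.1.** *For $t,x\ge0$ and $s\ge5$,*
$$\mathbb P\big({\rm RSS}_t(z^S)\le{\rm RSS}_t(z^*)+r^2x\mid U\big)\le2^{m/2}\exp\Big(\frac{3x}{s^2}-\frac{\Delta_{S,t}^2}{s^2r^2}\Big).$$

*Proof.* The matrices $D$ and $D_S$ agree outside $S$. Hence
$$\mathcal W={\rm col}(D)+\mathbb R^S={\rm col}(D_S)+\mathbb R^S.$$
Let $R$ and $R'$ project onto the orthogonal complements of ${\rm col}(D)$ and ${\rm col}(D_S)$ in $\mathcal W$. Both have rank at most $m$. We have $\|R'h_S\|_t=\Delta_{S,t}$ and
$${\rm RSS}_t(z^S)-{\rm RSS}_t(z^*)=\|R'(h_S+r\xi)\|_t^2-r^2\|R\xi\|_t^2.$$
The event therefore implies $\Delta_{S,t}^2/r^2\le3(\|R\xi\|_t^2+\|R'\xi\|_t^2+x)$. Divide by $s^2$ and exponentiate. Markov's inequality, Cauchy–Schwarz and (1) finish the proof. □

**Lemma B.2.** *Let $f$ have order $d\ge1/2$. There is $C_1$ such that, for $C_1p\le k\le n$, $1\le m\le n/2$ and $u>0$,*
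$$\sum_{|S|=m}\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\Delta_{S,t_k}^2/u^2}\big]\le(Cu\,\Omega(m,k))^m.$$
*If $m\le k/C_1$, replacing $\mathcal E$ by $\mathcal E\setminus\mathcal G_{S,t_k}$ improves the bound by a factor $Ce^{-ck}$.*

*Proof.* First let $m\le k/C_1$. Put $k_j=2^jk$, and let $j_*$ be the first index with $k_{j_*}>n$. For large $C_1$, Lemma A.6 applies at every $t_{k_j}$ with $j<j_*$.

For each $S$, let $j$ be the first such index at which $\mathcal G_{S,t_{k_j}}$ holds, with $j=j_*$ if there is none. On $\mathcal E$,
$$\Delta_{S,t_k}^2\ge c\,4^{-dj}\|h_S\|_{t_k}^2.$$
For $j<j_*$, this follows from Lemma A.6 and $Q_{t_k}\succeq Q_{t_{k_j}}\succeq4^{-dj}Q_{t_k}$. For $j=j_*$, it follows from Fact A.5, since $\|h_S\|^2\ge t_k\|h_S\|_{t_k}^2$ and $t_k>4^{-dj_*}$.

By Lemma A.3, the total contribution of $j=0$ is at most $(Cu\,\Omega(m,k))^m$. If $j\ge1$, the event at level $k_{j-1}$ fails. By (5) and Lemma A.3, these values of $j$ contribute at most
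$$(Cu\,\Omega(m,k))^m\sum_{j\ge1}3e^{-c2^jk}2^{djm}\le Ce^{-c'k}(Cu\,\Omega(m,k))^m,$$
provided $C_1$ is large. This proves both claims for $m\le k/C_1$.

If $k<C_1m\le n$, apply the bound just proved at level $C_1m$. Monotonicity of $\Delta_{S,t}$ and $\Omega(m,C_1m)\lesssim\Omega(m,k)$ give the result. If $C_1m>n$, use (3) and $\Omega\ge1$. □

### B.2 Proof of Proposition 2.1

If $M=m$, some $S$ of size $m$ has ${\rm RSS}_0(z^S)\le{\rm RSS}_0(z^*)$. Apply Lemma B.1 with $t=x=0$ and $s=5$, and sum over $S$. The first bound follows from (3). The second follows from Lemma B.2 with $k=C_1p$, since $\Delta_{S,0}\ge\Delta_{S,t_k}$ and $\Omega(m,C_1p)\lesssim\Omega(m,p)$. □

### B.3 Upper bounds in Theorems 1.1 and 1.2

We have
$$R_H^*\le\sup\mathbb E[M\mathbf 1_{\mathcal E}]/n+Ce^{-cn},\qquad R_{\rm ex}^*\le\sup\mathbb E[M\mathbf 1_{\mathcal E}]+Ce^{-cn}.$$
Proposition 2.1 and Fact A.4 give the upper bounds in Theorems 1.1(i) and 1.2. When $d=3/2$ and $n\rho>c$, the exact-recovery bound is trivial.

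For Theorem 1.1(ii), fix $t\in(0,1]$. It is $1/2$-regular for large $n$, and $N(t)/n$ is a positive constant. Choose $\delta>0$, depending on $t$, so that for large $n$ and $p,m\le\delta n$,
$$p+m\le\epsilon N(t),\qquad3\binom nme^{-\epsilon N(t)/2}\le1,\qquad1+\sum_{\ell=1}^{\lceil n/m\rceil}\tau_t(\ell)\le\frac{2n}{m\sqrt{\mathcal I(t)}}.$$
The last inequality is possible by Fact A.1.

Apply Lemma B.1 as above. Use Lemmas A.6 and A.3 on $\mathcal G_{S,t}$, and use Fact A.5 and (5) on its complement. For $m\le\delta n$, this gives
$$\mathbb P(M=m,\mathcal E)\le\Big(\frac{Cnr}{m\sqrt{\mathcal I(t)}}\Big)^m,$$
with $C$ independent of $t$. By Fact A.4(i), these shells contribute at most $C'nr/\sqrt{\mathcal I(t)}$ to $\mathbb EM$.

By Proposition 2.1, the remaining shells have total probability at most $\sum_{m>\delta n}(Cr/\delta)^m$ on $\mathcal E$. This is exponentially small when $r_0$ is small. Since $\mathcal I(t)\to\infty$ as $t\downarrow0$, the claim follows. □

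## C INFORMATION-THEORETIC LOWER BOUNDS

Take $\Sigma=I_p$ and $\beta_\pm^*=(\pm1/2,\mu)$, with $\mu\in\mathbb R^{p-1}$. Give the labels in $F=\{1,\dots,\lfloor\zeta n\rfloor\}$ independent uniform signs, and fix the other labels as evenly as possible. All resulting label vectors are admissible.

Orient any estimator so that it agrees with at least half of the fixed labels. The opposite orientation makes at least $|F^c|/2\ge|F|$ errors. Thus $n\bar h$ is at least the number of errors that the oriented estimator makes on $F$.

### C.1 Proof of Proposition 2.3

Draw $\mu\sim N(0,r^2KI_{p-1})$, where $K=0$ if $t=0$ and $K=2t/(p-2)$ otherwise. Given the design and labels, $y$ is Gaussian with mean $(z_i^*G_i/2)_i$ and covariance $r^2H^{-1}$, where
$$H=(\Gamma+KVV^\top)^{-1}.$$
We first show that
$$\mathbb EH_{ii}\le4(Q_t)_{ii}.\tag{6}$$
This is immediate for $t=0$. For $t>0$,
$$H_{ii}=\min_b\big\{(e_i-Vb)^\top\Gamma^{-1}(e_i-Vb)+\|b\|^2/K\big\}.$$

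Split an eigenbasis of $\Gamma$ into a low part, with eigenvalues at most $t$, and a high part. Denote the corresponding blocks of $e_i$, $V$ and $\Gamma$ by the subscripts lo and hi. By Fact A.1, the dimension $k$ of the low part and the high block satisfy
$$k\le2t\operatorname{tr}Q_t\le(p-2)/2,\qquad\operatorname{tr}\Gamma_{\rm hi}^{-1}\le2\operatorname{tr}Q_t\le1/K.$$
Let $b$ be the minimum-norm solution of $V_{\rm lo}b=e_{\rm lo}$. The inverse Wishart mean gives
$$\mathbb E\|b\|^2=\frac{\|e_{\rm lo}\|^2}{p-2-k}\le\frac{2\|e_{\rm lo}\|^2}{p-2}.$$
Since $V_{\rm hi}$ is independent of $b$,
$$\mathbb EH_{ii}\le e_{\rm hi}^\top\Gamma_{\rm hi}^{-1}e_{\rm hi}+\frac2K\mathbb E\|b\|^2\le e_{\rm hi}^\top\Gamma_{\rm hi}^{-1}e_{\rm hi}+\frac{2\|e_{\rm lo}\|^2}t\le4(Q_t)_{ii}.$$
This proves (6).

Call $i\in F$ *ambiguous* if $G_i^2H_{ii}\le r^2$. This property depends only on the design. Even with all other labels revealed, the Bayes error at such an index is
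$$\Phi\big(-|G_i|\sqrt{H_{ii}}/(2r)\big)\ge\Phi(-1/2),$$
where $\Phi$ is the standard normal distribution function. Given $V$, the indices are ambiguous independently, with probabilities at least $c\min(1,rH_{ii}^{-1/2})$.

By (6), the indices with $H_{ii}>16(Q_t)_{ii}$ contribute at most $\Pi/4$ in expectation to the sum defining $\Pi$. With probability at least $1/2$, they contribute at most $\Pi/2$. The number $A$ of ambiguous indices therefore satisfies
$$\mathbb EA\ge c\Pi,\qquad\mathbb P(A\ge1)\ge\tfrac12(1-e^{-c\Pi}).$$
Multiplying by $\Phi(-1/2)$ gives both bounds. □

### C.2 Proof of Proposition 2.4

Set $\mu=0$ and $S=\{i\in F:|G_i|\le a\}$. Then $\mathbb E|S|\ge\zeta na/4$. Condition on the design and on the labels outside $S$. The Gaussian maximum-entropy bound shows that the mutual information $\mathcal J$ between the remaining labels and $y$ satisfies
$$2\mathcal J\le\log\det\Big(\Gamma+\frac{\operatorname{diag}(G_i^2\mathbf 1\{i\in S\})}{4r^2}\Big)-\log\det\Gamma.$$
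Put $t=a^3/r^2$. Since $\mathbb E[G_i^2\mathbf 1\{|G_i|\le a\}]\le a^3$, concavity of $\log\det$ and Fact A.1 give
$$2\mathbb E\mathcal J\le\log\det(\Gamma+tI_n)-\log\det\Gamma=\int_0^t\operatorname{tr}Q_s\,ds\le n\int_0^t\mathcal I(s)\,ds.$$

For $i\in S$, let $\mathcal J_i$ be the conditional information about $z_i^*$, and let $p_i$ be the conditional error probability. Independence of the labels gives $\sum_{i\in S}\mathcal J_i\le\mathcal J$. Binary entropy at $p_i$ is at most $p_i+\log(1+e^{-1})$, so Fano's inequality yields $p_i\ge1/3-\mathcal J_i$. Sum over $S$, take expectations, and divide by $n$. □

### C.3 Lower bounds in Theorems 1.1 and 1.2

For Theorem 1.1(i), apply Proposition 2.3 with $t=0$ and $(Q_0)_{ii}\le\int1/f$.

Now let $f$ have order $d\ge1/2$. If $p\le2$, take $t=0$. Otherwise take $t=(cp/n)^{2d}$ when $d>1/2$, and $t=(cp/n)^2$ when $d=1/2$. For small $c$, Lemma A.2 gives $N(t)\le p/12\le(p-2)/4$. In every case, Fact A.1, Lemma A.2 and $Q_t\preceq Q_0$ give
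$$(Q_t)_{ii}^{-1/2}\gtrsim\omega(p/n)+\omega(1/i),\qquad\text{so}\qquad\Pi\gtrsim r\,\Omega(1,p).$$
For $d\ge3/2$, this is of order $n\rho$, and both lower bounds follow.

For $d<3/2$, we obtain $\Pi\gtrsim nr\omega(p/n)$. This already gives $\min(1,\Pi)\gtrsim\min(1,n\rho)$:

- If $d>1/2$, then $nr^{2/(3-2d)}=(nr\omega(1/n))^{2/(3-2d)}$, and the exponent exceeds one.
- If $d=1/2$, then either $r\le n^{-1/2}$ and $\omega(r)\lesssim\omega(1/n)$, or $nr\omega(1/n)\ge1$.

It remains to obtain the term of $\rho$ that does not involve $p$. We use Proposition 2.4 with a small constant $\delta>0$.

For $1/2<d<3/2$, take $a=\delta r^{2/(3-2d)}$. By Lemma A.2,
$$\int_0^{a^3/r^2}\mathcal I(s)\,ds\lesssim(a^3/r^2)^{1/(2d)}=\delta^{(3-2d)/(2d)}a.$$
For $d=1/2$, take $a=\delta r\omega(r)$. The integral is then at most
$$C(a^3/r^2)\log(er^2/a^3)\le C'\delta^2\log(e/\delta)\,a.$$
In both cases, $R_H^*\ge\zeta a/24$ for small $\delta$. This completes the proofs of Theorems 1.1 and 1.2. □

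## D PROOFS FOR EFFICIENT RECOVERY

### D.1 Proof of Lemma 3.2

Let $\Gamma+tI_n=BB^\top$ be the Cholesky factorization. The matrix $B$ has bandwidth $q$, with $B_{ii}\le\sqrt2$ and $\|B^{-1}\|_{\rm op}\le t^{-1/2}$. For $w=y-D_z\gamma$ and $e=B^{-1}w$, we have $L_t(z,\gamma)=\|e\|^2$.

Set $\delta=\sigma\sqrt t/(10n^{3/2})$. Define $\tilde e_i$ recursively by rounding
$$\Big(w_i-\sum_{j<i}B_{ij}\tilde e_j\Big)\Big/B_{ii}$$
to the nearest multiple of $\delta$. Each entry of $B\tilde e-w$ is at most $\delta$ in absolute value. Hence $\|\tilde e-e\|\le\sigma/(10n)$ for every $z$.

The value $\tilde e_i$ depends only on $z_i$ and the previous $q$ rounded values. Minimizing $\|\tilde e\|^2$ subject to $\max_i|\tilde e_i|\le2n\sigma$ is thus a shortest-path problem with $n$ layers and at most $(Cn^{d+5/2})^q$ states per layer. A minimizer of $L_t(\cdot,\gamma)$ is feasible. The solution therefore has $\|e\|\le\min_z\|e\|+\sigma/(5n)$, and squaring proves the lemma. □

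### D.2 Proof of Theorem 4.1

Put $\eta=r\sqrt{n/k}$ if $d=1$, and $\eta=r$ if $d\ge2$. The choices of $C_*$ and $r_0$ make $\eta$ and $p/k$ as small as needed. The definition of $\Omega$ gives $r\Omega(m,k)\le C\eta(1+k/m)$. Since $\sum_{m\ge1}(x/m)^m\le e^x$, for any fixed $A,c'>0$ and sufficiently small $\eta$,
$$\sum_{1\le m\le n/2}(Ar\Omega(m,k))^m\le3e^{c'k},\qquad\sum_{k/C_1<m\le n/2}(Ar\Omega(m,k))^m\le2e^{-k/C_1}.\tag{7}$$
Let $P'_S$ project onto ${\rm col}(D_S)$.

**Step 1. Localization.** By (1) and Lemma A.6, except with probability $Ce^{-ck}$, the events $\mathcal E$ and $\mathcal G_{\emptyset,t}$ hold and
$$\|P'_\emptyset\xi\|_t^2\le k,\qquad\|\xi\|_t^2\le4n.$$
Every $\gamma^0$ in the statement then satisfies
$$L_t(z^*,\gamma^0)\le{\rm RSS}_t(z^*)+r^2\big(\sqrt k+3K\sqrt{N(t)}\big)^2\le Cnr^2.\tag{8}$$

Orient a pair in the statement so that $z=z^S$ with $m\le n/2$. Since $N(t)\asymp k$, it satisfies
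$${\rm RSS}_t(z^S)\le{\rm RSS}_t(z^*)+K'r^2k,$$
where $K'$ depends on $K$.

Consider the event that $\mathcal E$ holds and that this inequality holds for some nonempty $S$ for which $m>k/C_1$ or $\mathcal G_{S,t}$ fails. By Lemmas B.1 and B.2, its probability is at most
$$e^{3K'k/s^2}\Big[\sum_{m>k/C_1}(Csr\Omega(m,k))^m+Ce^{-ck}\sum_{m\le k/C_1}(Csr\Omega(m,k))^m\Big].$$
Choose $s$ large and then $\eta$ small. By (7), the bound is exponentially small in $k$. We may therefore restrict attention to sets with $m\le k/C_1$ for which $\mathcal G_{S,t}$ holds.

**Step 2. Number of errors.** For $1\le m\le k/C_1$, let $\mathcal H_S$ be the event that $\mathcal G_{S,t}$ holds and that $z^S$ and its refit form a stable pair. On $\mathcal G_{S,t}$, the refit is $\beta^*+b$, where
$$b=b_h+rb_\xi,\qquad D_Sb_h=P'_Sh_S,\qquad D_Sb_\xi=P'_S\xi.$$
Its residuals under $z^S$ and $z^*$ are $h_S+r\xi-D_Sb$ and $r\xi-Db$. They differ by an element of $\mathbb R^S$, so stability gives
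$$\|P_S(h_S+r\xi-D_Sb)\|_t^2\le\|P_S(r\xi-Db)\|_t^2+2r^2.$$

By (4), $\|P_SD'b_h\|_t\le\|D_Sb_h\|_t/4\le\|h_S\|_t/4$ for both choices of $D'$. The triangle inequality now yields
$$\frac{\|h_S\|_t}{2r}\le2+2\|P_S\xi\|_t+\|P_SD_Sb_\xi\|_t+\|P_SDb_\xi\|_t.$$
Again by (4), each of the three vectors on the right is the image of $\xi$ under a contraction that has rank at most $m$ and is determined by $U$. Thus (1) implies
$$\mathbb P(\mathcal H_S\mid U)\le C^me^{-c\|h_S\|_t^2/r^2}.\tag{9}$$

Let $M_k$ be the largest $|S|$ for which $\mathcal H_S$ holds, or zero if there is none. By Lemma A.3, $\mathbb P(M_k=m)\le(Cr\Omega(m,k))^m$. Fact A.4 gives $\mathbb EM_k\le Cn\rho_d(n,k,r)$.

**Step 3. Coefficient error.** Let $\mathcal H'_S$ be the part of $\mathcal H_S$ on which $\|h_S\|_t>r\sqrt k$ or $\|P'_S\xi\|_t>\sqrt k$. Its conditional probability given $U$ is at most $C^me^{-ck}$. This follows from (9) when the first inequality holds, and from (1) with rank $2p$ otherwise.

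Take the geometric mean of this bound and (9). Lemma A.3 and (7) give
$$\sum_S\mathbb P(\mathcal H'_S)\le e^{-ck/2}\sum_m(Cr\Omega(m,k))^m\le Ce^{-c'k}.$$

Let $\mathcal A_k$ exclude these events and the exceptional events of Step 1. On $\mathcal A_k$, every pair in the statement, including one with $S=\emptyset$, has $m\le M_k$ and
$$\alpha\sqrt{N(t)/t}\,\|b\|\le\|D_Sb\|_t\le\|h_S\|_t+r\|P'_S\xi\|_t\le2r\sqrt k.$$
Since $N(t)\gtrsim k$, this gives $\|b\|\le K_0r\sqrt t$, with $K_0$ independent of $K$. □

### D.3 Completion of efficient recovery

We use Theorem 5.3 and Lemma D.7 of Anonymous (2026) in the following form. With independent Gaussian errors and sufficiently small $r$ and $p/n$, there is an event of probability at least $1-Ce^{-cn}$ on which the $j$th coefficient pair of their algorithm is within $C(2^{-j}\Lambda+\sigma)$ of $\beta^*$ in $\Sigma$-norm, up to label switching.

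The copy used for initialization has independent errors of variance $\|f\|_\infty\sigma^2$. Its output is therefore within $K_1\sigma$ of $\beta^*$ for a constant $K_1$, with the same probability.

Apply Theorem 4.1 with $K=\max(1,K_1,2^dK_0)$. Enlarge $C_*$ so that $cC_*\ge1$, and take $\kappa$ and $r_0$ small enough that $k_*\le n$. The initialization event and all the events $\mathcal A_k$ hold together, except with probability $Ce^{-v}$.

On this intersection, suppose that a stage starts from $\gamma^0$ within $K\sigma\sqrt{t_k}$ of $\beta^*$. This holds for the first stage because $t_n=1$. By (8), Lemma 3.2 applies, and the first label step gives
$$L_t\le L_t(z^*,\gamma^0)+\sigma^2\le Cn\sigma^2.$$
Every further round lowers $L_t$ by more than $\sigma^2$. The stage therefore ends at a stable pair after $O(n)$ rounds. By Theorem 4.1, its coefficient error is at most
$$K_0\sigma\sqrt{t_k}=2^dK_0\sigma\sqrt{t_{k/2}}\le K\sigma\sqrt{t_{k/2}},$$
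which continues the induction.

The last stage has $k_*\le k<2k_*$ and makes at most $M_k$ label errors. For this $k$, we have $\rho_d(n,k,r)\lesssim\rho_d(n,p+v,r)$. The bounds on $\mathbb EM_k$ and on the exceptional probability prove both inequalities in Theorem 1.3. There are $O(\log n)$ stages, each with at most $n^2$ rounds of polynomial cost, which gives the stated complexity. □
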